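\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathcal P}

\begin{document}

\title{\bf Sharp Error Bounds and Non-Monotone PSNR for Color Image Compression by the Quaternion SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A color image is a pure quaternion matrix, but its truncated singular value decomposition usually has a real part, which cannot be displayed. In this paper, we study the Frobenius error $d_S$ of the rank-$S$ truncation after its real part is discarded, without rounding or clipping. If $\tau_S$ denotes the Eckart--Young error, then
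\[
\tfrac34\tau_{3S}^2+\tfrac14\tau_{4S}^2\le d_S^2\le \tau_S^2 .
\]
For pure quaternion matrices, this lower bound is the best one that is a nonnegative linear combination of the squared singular values. Unlike $\tau_S$, the error $d_S$ need not decrease. Up to a common brightness factor, the errors $d_S,\ldots,d_{3S-1}$ of a $3S\times3S$ color image can be any positive numbers. In contrast, raising the rank from $S$ to $T$ loses less than $1.25$ dB of peak signal-to-noise ratio (PSNR) if $T\ge3S$, and loses nothing if $T\ge13S/4$. An explicit 8-bit image illustrates the loss.
\end{abstract}

\noindent{\bf Keywords.} Quaternion matrix; singular value decomposition; real counterpart; color image compression; PSNR

\medskip
\noindent{\bf AMS subject classifications.} 15A18, 15A42, 15B33, 65F55, 94A08

\section{Introduction}\label{sec1}

The three channels of a color image can be stored as the imaginary parts of one quaternion matrix $A$. Every quaternion matrix has a singular value decomposition (QSVD) \cite{zhang}, and keeping the $S$ leading singular triplets gives a best rank-$S$ approximation $A_{[S]}$. This is a standard way to compress an image without separating its channels \cite{pcd}.

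Several algorithms compute the QSVD. In \cite{sl}, Sangwine and Le Bihan used Householder bidiagonalization, and in \cite{ls} they used Jacobi rotations in quaternion arithmetic. In \cite{mb}, Ma and Bai gave a structure-preserving one-sided Jacobi method on the real counterpart of $A$ and applied it to image compression. Their Table 1 has a curious entry: the PSNR of the image Snowberg falls from $36.1030$ at $S=30$ to $36.1010$ at $S=40$. We do not know the cause of this entry, which may be rounding or the file format. It does suggest a question. \emph{Can keeping more singular triplets produce a worse picture in exact arithmetic? If so, by how much, and for how long?}

The Eckart--Young theorem does not answer this, because the displayed picture is the pure part $\im A_{[S]}$ and not $A_{[S]}$. The two relevant errors are
\begin{equation}\label{eq:def}
\tau_S=\|A-A_{[S]}\|_F\qquad\mbox{and}\qquad d_S=\|A-\im A_{[S]}\|_F .
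\end{equation}
In \cite{sdn}, Song, Ding and Ng pointed out that discarding the real part can increase the rank, and they proposed computing pure low-rank approximations instead. In \cite[Remark 1]{cn}, Chen and Ng showed that it can also increase the nuclear norm. The rank grows by a factor of at most four (see (\ref{eq:conj}) and cf.\ \cite{sdn}), which gives
\begin{equation}\label{eq:old}
\tau_{4S}\le d_S\le\tau_S .
\end{equation}
We know of no better estimate, and of no earlier study of the monotonicity of $d_S$.

In this paper, we replace the left side of (\ref{eq:old}) by the optimal bound that is linear, with nonnegative weights, in the squared singular values (Theorems \ref{thm:main} and \ref{thm:opt}). In particular, $d_S\ge\tau_T$ whenever $T\ge13S/4$, and the factor $13/4$ cannot be reduced. We then show that the threshold for the question above is three times the rank. For $S<T<3S$, the ratio $d_T/d_S$ is unbounded over color images, and in fact this whole stretch of the error curve can be prescribed (Theorem \ref{thm:any}). For $T\ge3S$ the ratio is at most $2/\sqrt3$, and for $T\ge13S/4$ it is at most $1$ (Theorem \ref{thm:limit}). We do not determine whether a loss actually occurs in the window $3S\le T<13S/4$.

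The main proof uses the real counterpart, in which the real part of a matrix becomes its block diagonal. Two matrices with orthogonal ranges and matching diagonal blocks also appear in the theorem of Ando and Lin \cite{al}, which compares the norms of two positive semidefinite matrices of this kind. Here there is no positivity, and a rank constraint takes its place. We choose a basis by minimizing a log-determinant, a device familiar from the work of Tyler \cite{tyler} and Barthe \cite{barthe}. The form of Theorem \ref{thm:any} is inspired by the GMRES theorem of Greenbaum, Pt\'ak and Strako\v{s} \cite{gps}.

Section \ref{sec2} collects notation and two standard lemmas. In Section \ref{sec3} we prove the error bound and its optimality. In Section \ref{sec4} we study how the PSNR depends on the rank. Section \ref{sec5} works out an 8-bit example, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

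For $A=A_0+A_1i+A_2j+A_3k\in\HH^{m\times n}$ with real $A_0,\ldots,A_3$, let $\re A=A_0$ and $\im A=A-A_0$. We call $A$ \emph{pure} if $A_0=0$, and a \emph{color image} if in addition $A_1,A_2,A_3$ have nonnegative entries. Scaling an image into the range $[0,255]$ multiplies all errors by a common factor.

We write the QSVD as $A=\sum_w\sigma_w{\bf u}_w{\bf v}_w^*$, with $\sigma_1\ge\sigma_2\ge\cdots$, and set $A_{[S]}=\sum_{w\le S}\sigma_w{\bf u}_w{\bf v}_w^*$. Lists of singular values are always continued by zeros. If singular values are repeated, any one QSVD may be fixed. Throughout, $S\ge1$. For pure $A$, the errors (\ref{eq:def}) satisfy
\begin{equation}\label{eq:pyth}
\tau_S^2=\sum_{w>S}\sigma_w^2,\qquad
d_S^2=\|\im(A-A_{[S]})\|_F^2=\tau_S^2-\|\re A_{[S]}\|_F^2 .
\end{equation}
As in \cite{mb}, the PSNR at rank $S$ is $10\log_{10}(255^2mn/d_S^2)$. Passing from rank $S$ to rank $T$ therefore loses $20\log_{10}(d_T/d_S)$ dB.

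For $h\in\{i,j,k\}$, let $B^h=h^{-1}Bh$. This matrix is unitarily equivalent to $B$, and it differs from $B$ in the signs of two imaginary parts. Hence
\begin{equation}\label{eq:conj}
\im B=\frac14\sum_h(B-B^h),\qquad \|\im B\|_F^2=\frac18\sum_h\|B-B^h\|_F^2 .
\end{equation}

The real counterpart of $A$ is
\[
\Gamma_A=\begin{bmatrix}
A_0&A_2&A_1&A_3\\ -A_2&A_0&A_3&-A_1\\ -A_1&-A_3&A_0&A_2\\ -A_3&A_1&-A_2&A_0
\end{bmatrix}.
\]
For any $X\in\R^{4m\times4n}$, let $\PP X$ be the matrix that keeps the four diagonal $m\times n$ blocks of $X$ and is zero elsewhere. We write $\langle X,Y\rangle=\tr(X^TY)$, and $\preceq$ denotes the semidefinite order. For symmetric $X$, the matrix $X_+$ is obtained by replacing the negative eigenvalues by zero.

The first lemma follows from \cite[Lemma 2.1]{mb} and the QSVD.

\begin{lemma}\label{lem:gamma}
The map $A\mapsto\Gamma_A$ is real linear, and $\Gamma_{AB}=\Gamma_A\Gamma_B$, $\Gamma_{A^*}=\Gamma_A^T$, $\PP\Gamma_A=\Gamma_{\re A}$. The singular values of $\Gamma_A$ are those of $A$, each repeated four times.
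\end{lemma}

The second lemma is a case of the Lipschitz estimate for functions of singular values \cite{acp}. We include the short proof.

\begin{lemma}\label{lem:lip}
Let $0\le\alpha<\beta$. Suppose that $B,B'\in\HH^{m\times n}$ both satisfy $\sigma_r\ge\beta$ and $\sigma_{r+1}\le\alpha$. Then
\[
\|(B-B_{[r]})-(B'-B'_{[r]})\|_F\le\max\Big\{1,\frac{\alpha}{\beta-\alpha}\Big\}\,\|B-B'\|_F .
\]
\end{lemma}

\begin{proof}
Let $f$ be the continuous odd function with $f(x)=x$ on $[0,\alpha]$ and $f=0$ on $[\beta,\infty)$ that is affine on $[\alpha,\beta]$. The stated constant is a Lipschitz constant $\ell$ for $f$. Put
$\mathcal D(B)=\left[\begin{smallmatrix}0&\Gamma_B\\ \Gamma_B^T&0\end{smallmatrix}\right]$.
Then $f(\mathcal D(B))=\mathcal D(B-B_{[r]})$, and likewise for $B'$. With orthonormal eigenpairs $(\lambda_a,{\bf x}_a)$ of $\mathcal D(B)$ and $(\lambda'_b,{\bf x}'_b)$ of $\mathcal D(B')$,
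\[
\|f(\mathcal D(B))-f(\mathcal D(B'))\|_F^2=\sum_{a,b}\big(f(\lambda_a)-f(\lambda_b')\big)^2({\bf x}_a^T{\bf x}_b')^2\le\ell^2\|\mathcal D(B)-\mathcal D(B')\|_F^2 .\qedhere
\]
\end{proof}

\section{Sharp error bounds for the displayed image}\label{sec3}

In this section, we bound $d_S$ from below and show that the bound is optimal. The first two lemmas construct a balanced basis and provide a trace inequality for it.

\begin{lemma}\label{lem:bal}
Let $Q_1,\ldots,Q_4\in\R^{s\times s}$ be symmetric positive definite. Then there is a symmetric positive definite $\Delta$ such that
$\sum_{a=1}^4(I+\Delta^{-1/2}Q_a\Delta^{-1/2})^{-1}=I$.
\end{lemma}

\begin{proof}
On positive definite matrices, define $\varphi(\Delta)=\sum_a\log\det(\Delta+Q_a)-\log\det\Delta$. Choose $c>0$ with $Q_a\succeq cI$ for all $a$. In terms of the eigenvalues $\lambda_w$ of $\Delta$,
\[
\varphi(\Delta)\ge\sum_{w=1}^s\big(4\log(\lambda_w+c)-\log\lambda_w\big).
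\]
Each term is bounded below, and it tends to $+\infty$ as $\lambda_w\to0$ or $\lambda_w\to\infty$. So $\varphi$ has a minimizer, where $\sum_a(\Delta+Q_a)^{-1}=\Delta^{-1}$. Multiply this equation by $\Delta^{1/2}$ on both sides.
\end{proof}

\begin{lemma}\label{lem:tr}
Let $\Theta_1,\ldots,\Theta_4\in\R^{s\times s}$ be symmetric positive definite with $\sum_a\Theta_a=I$, and let $Q=\sum_a\Theta_a^{-1}-4I$. Then
\[
3\tr Q^{-1}+\sum_{a=1}^4\tr\big(\Theta_a-\tfrac34I\big)_+\le\frac s4 .
\]
\end{lemma}

\begin{proof}
The arithmetic--harmonic mean inequality for positive definite matrices gives $\sum_b\Theta_b^{-1}\succeq16I$ and $\sum_{b\ne a}\Theta_b^{-1}\succeq9(I-\Theta_a)^{-1}$. Since $\Theta_a^{-1}\succeq I$, we get $Q\succeq12I$ and
$Q\succeq9(I-\Theta_a)^{-1}-3I\succeq6(I-\Theta_a)^{-1}$. Thus
\[
3Q^{-1}\preceq\tfrac14I\qquad\mbox{and}\qquad 3Q^{-1}\preceq\tfrac12(I-\Theta_a).
\]
Let ${\bf x}$ be a unit eigenvector of $\Theta_a$ with eigenvalue $\theta\in(0,1)$. We claim that
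\[
3\theta\,{\bf x}^TQ^{-1}{\bf x}+\max\{\theta-\tfrac34,0\}\le\theta/4 .
\]
For $\theta\le3/4$, this follows from the first bound on $Q^{-1}$. For $\theta>3/4$, the second bound shows that the left side is at most $(1-\theta)/2+\theta-3/4=\theta/2-1/4\le\theta/4$. Now sum over an orthonormal eigenbasis of $\Theta_a$ and over $a$, and use $\sum_a\Theta_a=I$.
\end{proof}

The next proposition is the central estimate. It concerns arbitrary real block matrices.

\begin{proposition}\label{prop:block}
Let $X,Y\in\R^{4m\times4n}$ satisfy $X^TY=0$, $XY^T=0$ and $\rank X\le s$. Let $y_1\ge y_2\ge\cdots$ be the singular values of $Y$. Then
\begin{equation}\label{eq:block}
\|Y+\PP X\|_F^2\ge\frac34\sum_{w=2s+1}^{3s}y_w^2+\sum_{w>3s}y_w^2 .
\end{equation}
\end{proposition}

\begin{proof}
The case $X=0$ is clear. The right side is nonincreasing in $s$, so we may assume that $\rank X=s\ge1$. Appending zero columns to each block column, we may also assume that $n\ge s$. Write $X=FV^T$, where $F$ and $V$ have $s$ independent columns. Then
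\[
F^TY=0,\qquad YV=0 .
\]
Let $V_1,\ldots,V_4\in\R^{n\times s}$ be the block rows of $V$. There are orthogonal matrices $O$ arbitrarily close to $I$ for which all four block rows of $OV$ have rank $s$. The pair $(XO^T,YO^T)$ satisfies the hypotheses, and both sides of (\ref{eq:block}) are continuous. Hence we may assume that each $Q_a:=V_a^TV_a$ is positive definite. Finally, we replace $(F,V)$ by $(F\Delta^{1/2},V\Delta^{-1/2})$, with $\Delta$ from Lemma \ref{lem:bal}, so that
\[
\Theta_a:=(I+Q_a)^{-1}\quad\mbox{satisfy}\quad\sum_{a=1}^4\Theta_a=I .
\]

We first eliminate $F$. Let $Y_a\in\R^{4m\times n}$ be the $a$-th block column of $Y$. Let $F_a\in\R^{4m\times s}$ agree with $F$ in the $a$-th block row and be zero elsewhere. The $a$-th block column of $\PP X$ is then $F_aV_a^T$. Put $G_a=F_a-F\Theta_a$. Since $F^TY_a=0$,
\[
\langle\PP X,Y\rangle=\sum_a\langle F_a,Y_aV_a\rangle=\sum_a\langle G_a,Y_aV_a\rangle .
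\]
Moreover, $\sum_a\|F_a\|_F^2=\sum_a\langle F_a,F\rangle=\sum_a\tr(F\Theta_aF^T)=\|F\|_F^2$. Therefore
\begin{align*}
\sum_a\|G_a\Theta_a^{-1/2}\|_F^2
&=\sum_a\Big(\tr\big(F_a(I+Q_a)F_a^T\big)-2\langle F_a,F\rangle+\tr(F\Theta_aF^T)\Big)\\
&=\sum_a\tr(F_aQ_aF_a^T)=\|\PP X\|_F^2 .
\end{align*}
Completing the square gives
\begin{align}
\|Y+\PP X\|_F^2
&=\|Y\|_F^2+\sum_a\Big(\|G_a\Theta_a^{-1/2}+Y_aV_a\Theta_a^{1/2}\|_F^2-\|Y_aV_a\Theta_a^{1/2}\|_F^2\Big)\nonumber\\
&\ge\|Y\|_F^2-\tr(YWY^T),\label{eq:square}
\end{align}
where $W=\bigoplus_aV_a\Theta_aV_a^T$.

We next estimate $W$ on the complement of $\range V$. The space $\mathcal L=\range W=\bigoplus_a\range V_a$ has dimension $4s$ and contains $\range V$. The eigenvalues of $W$ on $\mathcal L$ are those of the four matrices $\Theta_a^{1/2}Q_a\Theta_a^{1/2}=I-\Theta_a$. Let $\widetilde W\succeq W$ be obtained by raising to $1/4$ each eigenvalue on $\mathcal L$ that is below $1/4$. Then
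\[
\tr\widetilde W=3s+\sum_a\tr\big(\Theta_a-\tfrac34I\big)_+ .
\]
Let $Q=V^TV=\sum_a\Theta_a^{-1}-4I$, and let $P=VQ^{-1}V^T$ be the orthogonal projector onto $\range V$. From $Q_a\Theta_aQ_a=Q_a-I+\Theta_a$ we get $V^TWV=Q-3I$. Hence
\[
\tr(P\widetilde W)\ge\tr(PW)=s-3\tr Q^{-1}.
\]
Put $\Psi=(I-P)\widetilde W(I-P)$. This matrix has $3s$ nonzero eigenvalues $\psi_1\ge\cdots\ge\psi_{3s}$, all in $[1/4,1]$. By Lemma \ref{lem:tr},
\[
\sum_w\psi_w=\tr\widetilde W-\tr(P\widetilde W)\le\frac{9s}4 .
\]
So the numbers $\psi_w-1/4$ lie in $[0,3/4]$, and their sum is at most $2s\cdot\frac34$. Using $YP=0$ and von Neumann's trace inequality, we obtain
\[
\tr(YWY^T)\le\tr(\Psi Y^TY)\le\sum_{w=1}^{3s}\psi_wy_w^2\le\frac14\sum_{w=1}^{3s}y_w^2+\frac34\sum_{w=1}^{2s}y_w^2 .
\]
Substituting this into (\ref{eq:square}) proves (\ref{eq:block}).
\end{proof}

Applied to real counterparts, the proposition gives the main bound.

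\begin{theorem}\label{thm:main}
For every pure quaternion matrix $A$ and every $S\ge1$,
\begin{equation}\label{eq:main}
\tfrac34\tau_{3S}^2+\tfrac14\tau_{4S}^2\le d_S^2\le\tau_S^2 .
\end{equation}
\end{theorem}

\begin{proof}
The upper bound follows from (\ref{eq:pyth}). For the lower bound, take $X=\Gamma_{A_{[S]}}$, $Y=\Gamma_{A-A_{[S]}}$ and $s=4S$. By Lemma \ref{lem:gamma}, Proposition \ref{prop:block} applies, and $Y+\PP X=\Gamma_{A-\im A_{[S]}}$. The singular values of $Y$ are $\sigma_{S+1},\sigma_{S+2},\ldots$, each repeated four times. Dividing (\ref{eq:block}) by four yields
\[
d_S^2\ge\frac34\sum_{w=3S+1}^{4S}\sigma_w^2+\sum_{w>4S}\sigma_w^2=\tfrac34\tau_{3S}^2+\tfrac14\tau_{4S}^2 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
Every pure quaternion matrix satisfies
\[
d_S\ge\frac{\sqrt3}2\,\tau_{3S},\qquad d_S\ge\tau_T\ \mbox{ for }\ T\ge\frac{13}4S,\qquad \|\re A_{[S]}\|_F\le\frac32\sqrt S\,\sigma_{S+1}.
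\]
\end{corollary}

\begin{proof}
The first bound is immediate, and so is the second when $T\ge4S$. If $13S/4\le T<4S$, then $\tau_T^2-\tau_{4S}^2$ is the sum of the $4S-T\le3S/4$ smallest of the $S$ numbers $\sigma_{3S+1}^2,\ldots,\sigma_{4S}^2$. It is therefore at most $\frac34(\tau_{3S}^2-\tau_{4S}^2)$, which gives the second bound. Finally, (\ref{eq:pyth}) and (\ref{eq:main}) give
\[
\|\re A_{[S]}\|_F^2\le\sum_{w=S+1}^{3S}\sigma_w^2+\frac14\sum_{w=3S+1}^{4S}\sigma_w^2\le\frac94S\sigma_{S+1}^2 .\qedhere
\]
\end{proof}

To prove optimality, we show that any quaternion matrix of order at most $2S$, even a real one, is a limit of rank-$S$ residuals of pure matrices. Let $\mu=(i+j+k)/\sqrt3$.

\begin{lemma}\label{lem:hide}
Let $1\le p\le2S$ and $B\in\HH^{p\times p}$. There are pure matrices $A(t)$ of order $S+p$, depending continuously on $B$, such that, as $t\to\infty$,
\[
A(t)-A(t)_{[S]}\to0_S\oplus B,\qquad
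\frac{\sigma_w(A(t))}{t^{S+1-w}}\to1\quad(w\le S),\qquad
t^{-S}A(t)\to\mu\,{\bf e}_1{\bf e}_1^T .
\]
The limits are uniform for $B$ in bounded sets.
\end{lemma}

\begin{proof}
Choose a pure unit quaternion $\nu$ orthogonal to $\mu$, and put $\nu'=\mu\nu$. Then $\mu,\nu,\nu'$ multiply like $i,j,k$. Define real matrices $L_1,L_2\in\R^{p\times S}$ and $M_1,M_2\in\R^{S\times p}$ by
\[
[L_1,L_2]=[\re B,\,0],\qquad\begin{bmatrix}M_1\\M_2\end{bmatrix}=\begin{bmatrix}I_p\\0\end{bmatrix}.
\]
The pure matrices $L=L_1\nu+L_2\nu'$ and $M=M_1\nu'-M_2\nu$ satisfy
\[
L\mu^{-1}M=-(L_1M_1+L_2M_2)+(L_1M_2-L_2M_1)\mu ,
\]
so $\re(L\mu^{-1}M)=-\re B$. With $D=\diag(t^S,\ldots,t^2,t)$, the matrix
\[
A(t)=\begin{bmatrix}\mu D&D^{1/2}M\\ LD^{1/2}&B+L\mu^{-1}M\end{bmatrix}
\]
is therefore pure, and the third limit is clear. We have $A(t)=X(t)+(0_S\oplus B)$, where
\[
X(t)=\begin{bmatrix}I_S\\ LD^{-1/2}\mu^{-1}\end{bmatrix}\mu D\begin{bmatrix}I_S&\mu^{-1}D^{-1/2}M\end{bmatrix}
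\]
has rank $S$. The two outer factors tend to $[I_S,0]^T$ and $[I_S,0]$. Hence $\sigma_w(X(t))/t^{S+1-w}\to1$ for $w\le S$, which gives the second limit. Also, the orthogonal projectors $\Pi_1,\Pi_2$ onto the ranges of $X(t)$ and $X(t)^*$ tend to $I_S\oplus0$. Thus
\[
B(t):=(I-\Pi_1)(0_S\oplus B)(I-\Pi_2)\to0_S\oplus B .
\]
Put $A'(t)=X(t)+B(t)$. For large $t$ we have $A'(t)-A'(t)_{[S]}=B(t)$, and $A(t)-A'(t)\to0$. Lemma \ref{lem:lip} with $r=S$, $\alpha=\|B\|_2+1$ and $\beta=2\alpha$ now gives the first limit. All these estimates are uniform for bounded $B$.
\end{proof}

\begin{remark}\label{rem:pos}
Let $O$ be a real orthogonal matrix whose first column is constant. By the third limit, all three channels of $OA(t)O^T$ are entrywise positive for large $t$. This transformation changes neither the singular values nor the errors $d_T$. So the matrices of Lemma \ref{lem:hide} can be turned into color images.
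\end{remark}

The upper bound in (\ref{eq:main}) is attained by gray images $\mu R$, where $R$ is real with distinct singular values. The lower bound is optimal in the following sense.

\begin{theorem}\label{thm:opt}
Fix $S\ge1$, and let $c_1,c_2,\ldots\ge0$ be such that $d_S^2\ge\sum_wc_w\sigma_w^2$ for all pure quaternion matrices of all sizes. Then every such matrix satisfies
\[
\sum_wc_w\sigma_w^2\le\tfrac34\tau_{3S}^2+\tfrac14\tau_{4S}^2 .
\]
Moreover, for every $S$, the constants $\sqrt3/2$ and $3/2$ in Corollary \ref{cor:main} are attained, and $d_S\ge\tau_T$ fails for some pure matrix whenever $T<13S/4$.
\end{theorem}

\begin{proof}
Let ${\bf q}=(1,i,j,k)^T$ and $Z={\bf q}{\bf q}^*-I_4$. The matrix $Z$ is pure and Hermitian, with eigenvalues $3,-1,-1,-1$. Since $Z_{[1]}=\frac34{\bf q}{\bf q}^*$, we have $Z-\im Z_{[1]}=Z/4$, so $d_1(Z)^2=3/4$.

Let $H(t)$ be the $3\times3$ matrix of Lemma \ref{lem:hide} for $S=1$ and $B=I_2$. Its singular values tend to $\infty,1,1$, and $d_1(H(t))\to0$.

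For $0\le\ell\le S$ and $g\ge0$, let $A$ be the direct sum of $\ell$ copies of $Z$, of $S-\ell$ copies of $H(t)$, and of $iI_g$. For large $t$, the matrix $A_{[S]}$ takes the leading triplet from each of the first $S$ blocks. Hence $d_S^2\to3\ell/4+g$, while all $3S+\ell+g$ singular values are at least $1-o(1)$. It follows that
\[
\sum_{w\le3S+\ell+g}c_w\le\frac{3\ell}4+g .
\]
Let $c_w^\star$ equal $0$ for $w\le3S$, equal $3/4$ for $3S<w\le4S$, and equal $1$ for $w>4S$. The cases $g=0$ and $\ell=S$ show that $\sum_{w\le T}c_w\le\sum_{w\le T}c_w^\star$ for all $T$. Summation by parts gives $\sum_wc_w\sigma_w^2\le\sum_wc_w^\star\sigma_w^2$, which is the first claim.

For the second claim, take $\ell=S$ and $g=0$. Then $d_S^2=3S/4$, $\sigma_{S+1}=1$, $\|\re A_{[S]}\|_F^2=9S/4$, and $\tau_T^2=4S-T$ for $S\le T\le4S$.
\end{proof}

\begin{remark}
Requiring nonnegative channels helps very little. Take $\ell=S-1$ and $g=0$, put $H(t)$ first, and transform as in Remark \ref{rem:pos}. This gives color images with $d_S^2\to3(S-1)/4$ and $\tau_T^2\to4S-1-T$ for $S\le T<4S$. So for color images the constant $\sqrt3/2$ is still sharp when $S\ge2$, and $d_S\ge\tau_T$ still fails when $T<(13S-1)/4$.
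\end{remark}

\section{Dependence of the PSNR on the rank}\label{sec4}

In this section, we return to the question in the introduction. The first theorem shows that the last two thirds of an error curve obey no restriction.

\begin{theorem}\label{thm:any}
Let $1\le S<n\le3S$, and let $\delta_S,\ldots,\delta_{n-1}$ be any positive numbers. Then there is an $n\times n$ color image, with positive channels and distinct singular values, such that $d_T=\delta_T$ for $S\le T\le n-1$. In particular, $d_T/d_S$ is unbounded over color images whenever $S<T<3S$.
\end{theorem}

\begin{proof}
Put $p=n-S\le2S$, $\delta=(\delta_S,\ldots,\delta_{n-1})$ and $\varepsilon=\frac12\min_T\delta_T$. Let $x=(x_0,\ldots,x_{p-1})$ range over the cube $\mathcal C=\{x:\|x-\delta\|_\infty\le\varepsilon\}$. Let $K\in\R^{p\times p}$ be symmetric and tridiagonal, with zero diagonal and $K_{r,r+1}=x_r/\sqrt2$ for $1\le r<p$. For large $y>0$, define the complex matrices
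\[
U=\exp(iK/y),\qquad\Lambda=\diag\big(e^{ix_0/y}(y+p),\,y+p-1,\ldots,y+1\big),\qquad B=U\Lambda U^* .
\]
The singular values of $B$ are $y+p,\ldots,y+1$. With $E_r=0_r\oplus I_{p-r}$, we have $B-B_{[r]}=U\Lambda E_rU^*$. Expanding $U=I+iK/y+O(y^{-2})$ gives
\begin{align*}
\im B&=ix_0\,{\bf e}_1{\bf e}_1^T+O(1/y),\\
\im(B-B_{[r]})&=i(KE_r-E_rK)+O(1/y),\qquad1\le r<p,
\end{align*}
uniformly on $\mathcal C$. Since $\|KE_r-E_rK\|_F=x_r$, we can fix $y$ so that
\[
\big|\,\|\im(B-B_{[r]})\|_F-x_r\big|\le\varepsilon/2\qquad(0\le r<p,\ x\in\mathcal C).
\]

Now apply Lemma \ref{lem:hide} to $B$. By Lemma \ref{lem:lip}, $d_{S+r}(A(t))\to\|\im(B-B_{[r]})\|_F$ uniformly on $\mathcal C$. Fix $t$ so large that, for all $x\in\mathcal C$, these differences are at most $\varepsilon/2$, the singular values of $A(t)$ are distinct, and Remark \ref{rem:pos} applies.

The map $\Phi(x)=(d_S,\ldots,d_{n-1})$ is then continuous on $\mathcal C$, and $\|\Phi(x)-x\|_\infty\le\varepsilon$. So $x\mapsto\delta+x-\Phi(x)$ maps $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(x)=\delta$.
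\end{proof}

The next theorem limits the loss. Its first part shows that the condition $n\le3S$ in Theorem \ref{thm:any} cannot be relaxed.

\begin{theorem}\label{thm:limit}
Let $A$ be a pure quaternion matrix, and let $T>S\ge1$.
\begin{itemize}
\item[{\rm(1)}] If $T\ge3S$, then $d_T\le\frac2{\sqrt3}\,d_S$. Thus less than $1.25$ dB is lost.
\item[{\rm(2)}] If $T\ge13S/4$, then $d_T\le d_S$.
\item[{\rm(3)}] If $\sigma_T>\sigma_{T+1}$ and $\gamma=\sigma_{T+1}/\sigma_T$, then
$d_T\le\max\{1,\gamma/(1-\gamma)\}\,d_S$. In particular, nothing is lost if $\gamma\le1/2$.
\end{itemize}
For $T=S+1$ and each $\gamma\in(1/2,1)$, there is a family of color images along which $\sigma_{T+1}/\sigma_T\to\gamma$ and $d_T/d_S\to\gamma/(1-\gamma)$.
\end{theorem}

\begin{proof}
Parts (1) and (2) follow from $d_T\le\tau_T$ and Corollary \ref{cor:main}, together with $10\log_{10}(4/3)<1.25$.

For (3), put $B=A-A_{[S]}$ and $r=T-S$, so that $B-B_{[r]}=A-A_{[T]}$. For $h\in\{i,j,k\}$, the matrix $B^h$ has the same singular values as $B$, and $(B^h)_{[r]}=(B_{[r]})^h$. Apply Lemma \ref{lem:lip} to $B$ and $B^h$, with $\alpha=\sigma_{T+1}$ and $\beta=\sigma_T$. Squaring, summing over $h$ and using (\ref{eq:conj}) gives the claim.

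For the last statement, let
\[
U=\frac1{\sqrt2}\begin{bmatrix}1&i\\ i&1\end{bmatrix},\qquad B=U\diag(1,\gamma)U^* .
\]
Then $\|\im B\|_F=(1-\gamma)/\sqrt2$ and $\|\im(B-B_{[1]})\|_F=\gamma/\sqrt2$. Lemmas \ref{lem:hide} and \ref{lem:lip}, with Remark \ref{rem:pos}, give the required images.
\end{proof}

\section{Numerical Example}\label{sec5}

The images of Section \ref{sec4} have widely spread singular values. In this section, we show that a loss also occurs for a small 8-bit image. All errors below are computed exactly.

\begin{example}\label{ex:1}
Let
\[
C=\begin{bmatrix}0&29&30&31\\29&0&31&30\\30&31&0&29\\31&30&29&0\end{bmatrix},\qquad
B=DCD^*,\qquad D=\diag(1,i,j,k).
\]
Let $N\in\R^{8\times4}$ consist of four columns of a Hadamard matrix of order $8$, all orthogonal to the vector ${\bf 1}$ of ones. Define
\[
A=128(i+j+k)\,{\bf 1}{\bf 1}^T+NBN^T .
\]
\end{example}

The matrix $B$ is pure. Each of its channels is skew-symmetric, with four nonzero entries $\pm x$, where $x$ is $29$, $30$ or $31$. So the entries of the corresponding channel of $A$ lie in $128+\{0,\pm2x,\pm4x\}$, and they are integers in $[4,252]$.

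The eigenvalues of $C$ are $(\lambda_1,\ldots,\lambda_4)=(90,-32,-30,-28)$, and the unit eigenvectors have entries $\pm1/2$. The nonzero singular values of $A$ are therefore $1024\sqrt3$, $720$, $256$, $240$ and $224$. The real part of $B-B_{[r]}$ is $\frac14\big(\sum_{w>r}\lambda_w\big)I_4$. Hence
\[
\frac{d_S^2}{64}=\sum_{w\ge S}\lambda_w^2-\frac14\Big(\sum_{w\ge S}\lambda_w\Big)^2,\qquad1\le S\le4 .
\]

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$S$&1&2&3&4\\\hline
$\tau_S^2/64$&10808&2708&1684&784\\\hline
$d_S^2/64$&10808&683&843&588\\\hline
PSNR&7.79&19.79&18.87&20.44\\\hline
\end{tabular}
\caption{Errors and PSNR for Example \ref{ex:1}.}\label{tab:1}
\end{table}

Table \ref{tab:1} shows that the third singular triplet reduces the Eckart--Young error but lowers the PSNR by about $0.9$ dB. The displayed images at $S=2$ and $S=3$ have the same form as $A$, with $x=22.5$ and $x\in\{14.5,30.5\}$, respectively. Their pixel values are integers in $[0,255]$, so rounding and clipping play no part in the loss.

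\section{Conclusions}\label{sec6}

We have found the optimal lower bound, among nonnegative linear combinations of the squared singular values, for the error of a truncated QSVD of a pure matrix after its real part is discarded. This error need not decrease with the rank. The loss in PSNR can be arbitrarily large until the rank is tripled, it is below $1.25$ dB from then on, and it disappears once the rank is multiplied by $13/4$. We have not decided whether $d_T\le d_S$ already holds for all $T\ge3S$. An encoder that needs monotonicity at every step can replace $\sigma_1,\ldots,\sigma_S$ by the real least squares coefficients of $A$ with respect to the matrices $\im({\bf u}_w{\bf v}_w^*)$, $w\le S$. These matrices span nested spaces, and the storage is unchanged.

\end{document}
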